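# A black-box framework for non-stationary learning with exact regret rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the regret that a black-box reduction can guarantee when an arbitrary bandit or episodic reinforcement learning problem changes over time. Existing reductions are optimal only up to polylogarithmic factors, and they need high-probability guarantees from the base learner. We assume only that the base learner reaches expected average regret $2^{-k}$ after $n_k\ge4^k$ stationary rounds. Our contributions are: (i) a procedure that knows neither the horizon $T$ nor the number $L$ of stationary pieces, and has dynamic regret of order
$$\min_{J\ge0}\Big\{2^{-J}T+\Big(LT\sum_{k\le J}4^{-k}n_k\Big)^{1/2}\Big\};$$
(ii) a matching lower bound whenever $4^{-k}n_k$ is nondecreasing, valid even for known $L\ge2$; and (iii) a second tuning that adapts to an unknown amount of drift at constant-factor cost, for base learners that tolerate drift. In particular, stationary regret $n^\alpha$ with $1/2<\alpha<1$ becomes $L^{1-\alpha}T^\alpha$, with no logarithmic factor. Stationary regret $\sqrt n$ becomes $\sqrt{LT\log(2T/L)}$, and this logarithm cannot be removed in general.

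## 1 Introduction

A system that sets prices or recommends content usually runs for longer than its environment stays fixed. Most learning algorithms, however, are analyzed for a single unchanging model. It is therefore useful to have a wrapper that takes such an algorithm and decides when to run it afresh, without being told how often the environment will change.

The standard wrapper is MASTER, due to Wei and Luo [1]. It converts an optimistic learner with regret about $\sqrt n$ into one with regret $\widetilde O(\sqrt{LT})$ on $L$ stationary pieces, and it also handles slower polynomial rates and gradual drift. Wang [2] showed that a high-probability regret bound against a fixed decision can replace optimism.

These results leave three questions open. (1) Their guarantees lose several logarithmic factors. Is any loss necessary? For online convex optimization with full feedback there is none [3]. (2) Their tests are designed never to err, which requires high-probability bounds from the base learner. Does a bound on expected regret suffice? (3) Up to logarithmic factors, one algorithm is optimal for both abrupt changes and drift. Does this remain true for the exact rates?

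In this paper we answer all three. Expected regret suffices. The cost of abrupt changes is governed by a sum over accuracy scales. When the stationary exponent exceeds $1/2$, the finest scale dominates and only a constant factor is lost. At exponent $1/2$, all scales contribute equally, and a factor $\sqrt{\log(2T/L)}$ is both sufficient and, in general, necessary. Adapting to unknown drift costs only a constant factor, but no single reduction attains both rates.

Section 2 describes the problem and a meta-algorithm. Section 3 specifies the procedure and states its guarantees, together with the lower bound. Section 4 works out examples. The proofs are in Section 5, and Section 6 discusses what remains open.

## 2 Problem setup and a meta-algorithm

We use the general decision-making protocol of [4]. In round $t$, the learner chooses a decision $\pi_t$. It then receives a reward $r_t\in[0,1]$ and an observation, drawn afresh from a distribution $M_t(\pi_t)$. The models $M_1,M_2,\dots$ belong to a class $\mathcal M$ and are fixed before play. A decision may be an arm, a point in a convex set, or a policy for one episode of a Markov decision process.

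Let $f_t(\pi)$ be the mean reward of $\pi$ under $M_t$. Write $v_t=\sup_\pi f_t(\pi)$ and $\mu_t=f_t(\pi_t)$. The dynamic regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(v_t-r_t).$$
The sequence has *$L$ pieces* if $[T]=\{1,\dots,T\}$ splits into at most $L$ intervals on which $M_t$ is constant. We take $1\le L\le T$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

Put $\epsilon_k=2^{-k}$. A *profile* is a sequence of integers with $n_0=1$ and $n_k\ge4^k$. We are given a profile and base algorithms $A_0,A_1,\dots$ such that $A_k$ has expected regret at most $n_k\epsilon_k$ over $n_k$ rounds of any fixed model in $\mathcal M$. The condition $n_k\ge4^k$ can always be met by repeating $A_k$. It means that we do not try to exploit stationary rates faster than $\sqrt n$. Define
$$\Gamma_J=\sum_{k=0}^Jn_k\epsilon_k^2,\qquad \Phi(L,T)=\min_{J\ge0}\Big\{\epsilon_JT+\frac{L\Gamma_J}{\epsilon_J}\Big\}.$$
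We check in Section 5.7 that
$$\Phi(L,T)\asymp\min_{J\ge0}\big\{\epsilon_JT+\sqrt{LT\Gamma_J}\big\}.\tag{1}$$

For drift we follow [5, 1]. Let $\Delta_t\ge|v_{t+1}-v_t|$ measure the change after round $t$. For an interval $S$, put $\Delta(S)=\sum_{t:\,t,t+1\in S}\Delta_t$, and let $V=\Delta([T])$. The base algorithms *tolerate drift* if every $A_k$, run on any fixed increasing sequence of at most $n_k$ rounds of an interval $S$, satisfies
$$\mathbb E\sum(v_t-r_t)\le n_k\big(\epsilon_k+\Delta(S)\big).\tag{2}$$
Suppose, for example, that $A_k$ has regret at most $n_k\epsilon_k$ against the best fixed decision on every such sequence. Then (2) holds with $\Delta_t=2\sup_\pi|f_{t+1}(\pi)-f_t(\pi)|$. Our results for $L$ pieces do not use (2).

One definition covers both settings. Write $v_S=\max_{t\in S}v_t$. An interval $S$ is *$J$-stable* if every $A_k$ with $k\le J$, run on any fixed increasing sequence of at most $n_k$ rounds of $S$, satisfies
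$$\mathbb E\sum(v_S-r_t)\le3n_k\epsilon_k.\tag{3}$$
A stationary interval is $J$-stable for every $J$. Under (2), an interval with $\Delta(S)\le\epsilon_J$ is $J$-stable.

### 2.1 Two sources of logarithmic factors

#### 2.1.1 Searching at many scales

An improvement of size $\epsilon_k$ may be invisible until the learner runs $A_k$ from scratch. Auer et al. [6] and Chen et al. [7] therefore start exploration phases of many lengths at random times, and MASTER does the same for general base learners. For finitely many arms, related schedules handle changes of the best arm [8, 9] and oblivious adversaries [10]. The last of these works adapts by accumulating credit from its subroutines.

We keep this architecture. However, making each exploration run long enough to be conclusive costs a logarithmic factor. We use short runs that are right only with constant probability, and repeat them for as long as they tend to beat a benchmark. The test statistic is the number of runs that have been played.

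#### 2.1.2 Interaction between tests and restarts

Restart methods commonly exclude false alarms by a union bound (e.g., [1, 11]), which costs another logarithmic factor. Our tests instead err with constant probability. To limit the damage, an alarm only halves the working time scale, as in the backtracking search of Feige et al. [12].

We then bound the expected number of false alarms by a fraction of the expected number of all alarms, with suitable weights. This is the modified false discovery rate criterion of Foster and Stine [13]. As in its application to adaptively stopped bandit experiments by Yang et al. [14], each test only has to be valid conditionally on the past.

### 2.2 A meta-algorithm

Play is divided into *blocks*, each with a *level* $u\ge0$. A *schedule* first specifies numbers $H_j$ with
$$H_0=1,\qquad H_{j+1}\ge4H_j,\qquad H_j\ge n_j.$$
We write $R_j=\epsilon_jH_j$, so that $R_{j+1}\ge2R_j$. A block at level $u$ has nominal length, index and accuracy
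$$H=2^u,\qquad j=j(u)=\max\{l:H_l\le H\},\qquad \epsilon=\epsilon_j.$$
Note that $1\le\sqrt H\le\epsilon H$ and $j(u+1)\le j(u)+1$. For each level, the schedule also specifies integers $N_1,\dots,N_j$ with
$$N_k\ge j-k+1,\qquad \sum_{k=1}^jN_kn_k\epsilon_k\le\epsilon H.\tag{4}$$
Throughout, $a=650$. We have not optimized constants.

> **Procedure 1: Meta-algorithm**
>
> 1. Set $u=0$ and $b_0=1$.
> 2. Run a block at level $u$ with benchmark $b_u$, using Algorithm 1 below.
>    - If the block raises an alarm, decrease $u$ by one.
>    - Otherwise the block *passes* after $2^u$ rounds, with some average reward $\bar r$. Set both $b_u$ and $b_{u+1}$ to $\min\{1,\bar r+a\epsilon\}$, and then increase $u$ by one.
> 3. Return to step 2.

## 3 A concrete procedure and its guarantees

We first describe a block and bound its error probability. We then account for false alarms across blocks, and finally state the upper and lower bounds on regret.

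### 3.1 A block as a sequential test

A block has *challengers* $1,\dots,j$ and a *default learner*. Challenger $k$ plays consecutive fresh runs of $A_k$, each of $n_k$ rounds. The default learner does the same with $A_j$. A run is paused during rounds that it does not receive, and it sees only its own feedback. Unfinished runs are discarded when the block ends.

> **Algorithm 1: One block with benchmark $b$**
>
> All challengers start asleep. In each of at most $H$ rounds:
>
> 1. Offer the round to challengers $1,\dots,j$ in order, until one takes it. An awake challenger takes it. A sleeping challenger $k$ wakes up with probability $N_k/H$, in which case it gets credit $1$ and takes the round. If nobody takes the round, the default learner plays it.
> 2. If challenger $k$ has just completed a run, the run *wins* when its average reward exceeds $b+2\epsilon_k$, and *loses* otherwise. A win adds one to the credit and a loss subtracts one. At credit zero the challenger falls asleep.
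> 3. Raise an alarm and stop if either
>    - (A1) some challenger $k$ has completed $16N_k$ runs, or
>    - (A2) the sum of $b-r_t$ over the block so far exceeds $4a\epsilon H$.

Like the two tests of MASTER, (A1) detects that more reward is available, and (A2) detects that too little is being earned. A block at level $0$ always passes, so the level never becomes negative.

Fix a partition of $[T]$ into $J$-stable intervals, and consider a block that starts in the interval $S$. Call a number $b$ *accurate at level $u$* if
$$v_S\le b\le v_S+3a\epsilon_{j(u)}.$$
A block at level $u$ is *misleading* if one of the following happens:

- its benchmark is accurate at level $u$, and it raises an alarm in a round of $S$;
- it passes within $S$, and the benchmark it writes is inaccurate at level $u$ or $u+1$.

**Proposition 1.** *Conditionally on the history before it, a block of index $j\le J$ is misleading with probability at most $1/10$.*

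See Section 5.2 for the proof.

### 3.2 Accounting for false alarms

The natural cost of a block is $\epsilon H$. The next result bounds the total of these costs, including those caused by false alarms.

**Proposition 2.** *Suppose that $[T]$ has a partition into at most $L$ intervals that are $J$-stable. For any schedule, the blocks started by time $T$ satisfy*
$$\mathbb E\sum_{\text{blocks}}\max\{\epsilon,\epsilon_J\}\,H\le8\epsilon_JT+40LR_J.$$

See Section 5.3 for the proof.

### 3.3 Regret guarantees

For abrupt changes we use the *switching schedule*
$$H_j=4^j\Gamma_j,\qquad N_k=2^{j-k}.$$
It satisfies (4), because $\sum_kN_kn_k\epsilon_k\le2^j\Gamma_j=R_j\le\epsilon H$.

**Theorem 1 (Unknown number of changes).** *Run Procedure 1 with the switching schedule. For all $T$ and $J$, if $[T]$ has a partition into at most $L$ intervals that are $J$-stable, then*
$$\mathrm{Reg}(T)\lesssim\epsilon_JT+L\Gamma_J/\epsilon_J.$$
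*In particular, $\mathrm{Reg}(T)\lesssim\Phi(L,T)$ on every sequence with $L$ pieces.*

For drift, suppose that $n_{k+1}\ge4n_k$ for all $k$. The *drift schedule* is
$$H_j=13n_j\quad(j\ge1),\qquad N_k=\big\lceil(\epsilon H/R_k)^{3/4}\big\rceil.$$
To check (4), put $y_k=\epsilon H/R_k\ge2^{j-k}$. Then $N_k\ge\lceil2^{3(j-k)/4}\rceil\ge j-k+1$, and
$$\sum_kN_kn_k\epsilon_k\le\tfrac2{13}\,\epsilon H\sum_ky_k^{-1/4}\le\epsilon H.$$

**Theorem 2 (Unknown amount of drift).** *Suppose that $n_{k+1}\ge4n_k$ for all $k$ and that (2) holds. For every $T$, Procedure 1 with the drift schedule satisfies*
$$\mathrm{Reg}(T)\lesssim\min_{J\ge0}\big\{\epsilon_JT+n_J\epsilon_J+Vn_J\big\}.$$

The expression in braces is the bound that (2) gives for restarting $A_J$ every $n_J$ rounds. Thus the procedure matches the guarantee of the best restart period without knowing $V$ or $T$. Theorems 1 and 2 are proved in Sections 5.4 and 5.5.

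### 3.4 A matching lower bound

**Theorem 3.** *For every profile with $n_{k+1}\ge4n_k$, there is a class of Bernoulli bandit models with countably many arms that has the following properties.*

*(a) The class admits base algorithms with run lengths $11n_k$, for $k\ge1$.*

*(b) Fix any learner and horizon $T$. Let $\mathcal R_1$ and $\mathcal R_2$ be its worst-case regrets on sequences with one and two pieces. Then*
$$\mathcal R_1\mathcal R_2\ge T\Gamma_J/2048\qquad\text{whenever }\epsilon_J\ge64\mathcal R_2/T.$$

*(c) For $2\le L\le T$, every learner, even one that knows $L$ and $T$, has regret at least $\Phi(L,T)/1000$ on some sequence with $L$ pieces.*

Multiplying the run lengths by $11$ multiplies $\Phi$ by at most $11$. Parts (a) and (c) therefore show that Theorem 1 is optimal. The lower bound applies to all learners, including those designed for this class. Its proof, in Section 5.6, applies the hidden-change argument of Garivier and Moulines [15] at all scales simultaneously.

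Part (b) explains why there are two schedules. Take $n_k=4^k$, so that $\Gamma_J=J+1$. The guarantee of Theorem 2 at $V=0$ is $\mathcal R_1\lesssim\sqrt T$, and that of Theorem 1 is $\mathcal R_2\lesssim\sqrt{T\log T}$. For a learner with both guarantees, (b) would apply with $J\asymp\log T$. It would give $T\log T\lesssim T\sqrt{\log T}$, which fails for large $T$.

## 4 Consequences and examples

### 4.1 From a stationary rate to a dynamic rate

**Corollary 1.** *Let $\rho:[1,\infty)\to[1,\infty)$ be such that $\rho(x)/\sqrt x$ is nondecreasing and $\rho(x)/x$ is nonincreasing with limit zero. Suppose that for each $n$ we have an algorithm with stationary expected regret at most $\rho(n)$ over $n$ rounds. Then one procedure has the following guarantees for all $T$ and all sequences with $L$ pieces, where $m=T/L$.*

*(a) $\mathrm{Reg}(T)\lesssim L\rho(m)\sqrt{\log(2+m/\rho(m))}$.*

*(b) If $\rho(x)/x^\alpha$ is nondecreasing for some $\alpha>1/2$, then $\mathrm{Reg}(T)\le C_\alpha L\rho(m)$, where $C_\alpha$ depends only on $\alpha$.*

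The proof is in Section 5.7. Let $\rho^\star$ be the stationary minimax regret of a class. By choosing the pieces one after another, we see that every learner has worst-case regret at least $L\rho^\star(\lfloor T/L\rfloor)$. Part (b) thus determines the adaptive minimax rate of *every* class with $\rho^\star(n)=\Theta(n^\alpha)$ and $1/2<\alpha<1$. That rate is $L^{1-\alpha}T^\alpha$.

### 4.2 Problems with square-root regret

For $\rho(n)=\kappa\sqrt n$ with $\kappa\ge1$, take $n_k=\lceil\kappa^2\rceil4^k$ for $k\ge1$. Theorem 1 and, under (2), Theorem 2 give regret of order
$$\kappa\sqrt{LT\log(2T/L)}\qquad\text{and}\qquad\kappa\sqrt T+(\kappa^2V)^{1/3}T^{2/3},$$
respectively. For $K$ arms, the INF algorithm has expected regret at most $\sqrt{8Kn}$ against any fixed reward sequence [16]. For contextual bandits with $K$ actions and a finite policy class $\Pi$, EXP4 has the corresponding bound $\sqrt{2Kn\log|\Pi|}$ [17]. Both algorithms tolerate drift. For contextual bandits, the second bound removes all logarithmic factors in $T$ from the adaptive rates of [7, 1], although EXP4 does not share the oracle efficiency of those methods.

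### 4.3 Lipschitz bandits

Let the mean rewards be $1$-Lipschitz on $[0,1]^d$ in the sup norm. Let $A_k$ be INF on the centers of the $2^{kd}$ cubes of side $\epsilon_k$. The discretization error is at most $\epsilon_k/2$, so we may take $n_k=32\cdot2^{k(d+2)}$ for $k\ge1$. The two theorems give regret of order
$$L^{\frac1{d+2}}T^{\frac{d+1}{d+2}}\qquad\text{and}\qquad T^{\frac{d+1}{d+2}}+V^{\frac1{d+3}}T^{\frac{d+2}{d+3}}.$$
The first is optimal, because the stationary minimax regret has order $n^{(d+1)/(d+2)}$ [18]. The adaptive bound of Nguyen et al. [19] uses a finer count of significant changes, but contains polylogarithmic factors.

## 5 Proofs

### 5.1 Preliminaries on a single run

When analyzing a block, we condition on the history before its first round $t_0$. Its *window* is $W=\{t_0,\dots,t_0+H-1\}\cap[T]$, and $\tau$ is its last round in $[T]$. For the analysis only, we continue Algorithm 1 to the end of $W$, ignoring alarms. The actual block is the part $[t_0,\tau]$ of this *continued block*.

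Give each challenger and the default learner independent random seeds for their coins, their runs and their feedback. In the continued block, challengers $1,\dots,k-1$ evolve as a function of their own seeds alone. They determine which rounds are offered to challenger $k$.

Now condition on these seeds and on everything that precedes the start of a run of challenger $k$. The run is then a fresh copy of $A_k$ on a fixed sequence of rounds. The same holds for the default learner, given the seeds of all challengers. Hence (2) and (3) apply to each run, conditionally on its past.

A run that starts in an interval $S$ is *internal* if it is completed within $S\cap W$ in the continued block.

**Lemma 1.** *Let $S$ be $k$-stable. The following hold conditionally on the past.*

*(a) If $v_S\le b$, a run of challenger $k$ that starts in $S$ is internal and wins with probability at most $e^{-8}$.*

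*(b) If $v_S\ge b+16\epsilon_k$ and challenger $k$ wakes up in $S$, then with probability at least $1/2$ it stays awake for the rest of $S\cap W$.*

*Proof.* Over an internal run, the Azuma–Hoeffding inequality bounds the probability of each of the events $\pm\sum(r_t-\mu_t)\ge2n_k\epsilon_k$ by $\exp(-8n_k\epsilon_k^2)\le e^{-8}$. Since $\mu_t\le v_S$, this proves (a).

In case (b), an internal run that loses has $\sum(v_S-r_t)\ge14n_k\epsilon_k$. So either $\sum(v_S-\mu_t)\ge12n_k\epsilon_k$ or $\sum(\mu_t-r_t)\ge2n_k\epsilon_k$. The first sum is nonnegative. By (3) and Markov's inequality, the two events together have probability at most $1/4+e^{-8}<1/3$.

Let $\xi_l=-1$ if the $l$-th run after waking is internal and loses, and let $\xi_l=1$ otherwise. Then $2^{-(1+\xi_1+\dots+\xi_l)}$ is a nonnegative supermartingale that starts at $1/2$. It reaches $1$ if the challenger falls asleep within $S\cap W$. By Ville's inequality, this has probability at most $1/2$. ∎

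By (A1), challenger $k$ starts at most $16N_k$ runs in the actual block. The default learner starts at most $\lceil H/n_j\rceil\le2H/n_j$ runs. Summing over all these runs, with $k$ denoting the index of the algorithm used, we obtain from (4) that
$$\sum_{\text{runs}}n_k\epsilon_k\le18\epsilon H,\qquad\sum_{\text{runs}}n_k\le18H.\tag{5}$$

### 5.2 Proof of Proposition 1

Let $Z$ be the sum of $v_S-\mu_t$ over $S\cap[t_0,\tau]$. Its terms are nonnegative, so (3) and (5) give $\mathbb EZ\le54\epsilon H$. Thus $Z\le648\epsilon H$ except with probability $1/12$.

By the maximal Azuma–Hoeffding inequality, all partial sums of $\mu_t-r_t$ over $W$ are at most $2\sqrt H\le2\epsilon H$ in absolute value, except with probability $2e^{-8}$. Outside these two exceptional events,
$$-2\epsilon H\le\sum_{s=t_0}^t(v_S-r_s)\le a\epsilon H\qquad\text{for all }t\in S\cap[t_0,\tau].\tag{6}$$

Suppose that (6) holds. If the block passes within $S$, the new benchmark lies in $[v_S,v_S+(a+2)\epsilon]$. It is accurate at both levels, since $\epsilon_{j(u+1)}\ge\epsilon/2$. If $b$ is accurate, the partial sums of $b-r_t$ within $S$ are at most $3a\epsilon H+a\epsilon H$, so (A2) does not fire there.

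It remains to consider (A1) when $b\ge v_S$. A challenger's credit equals its wake-ups plus its wins minus its losses, and it is nonnegative. So the number of completed runs is at most the number of wake-ups plus twice the number of wins. To complete $16N_k$ runs within $S$, challenger $k$ therefore needs either $8N_k$ wake-ups, or $4N_k$ internal wins among its first $16N_k$ runs. By Lemma 1(a), this has probability at most
$$\binom H{8N_k}\Big(\frac{N_k}H\Big)^{8N_k}+2^{16N_k}e^{-32N_k}\le(e/8)^{8N_k}+(2e^{-2})^{16N_k}\le(2\cdot10^{-4})^{N_k}.$$
Since $N_k\ge j-k+1$, the sum over $k$ is below $10^{-3}$. Finally, $1/12+2e^{-8}+10^{-3}<1/10$. ∎

### 5.3 Proof of Proposition 2

**The walk on levels.** Let $B_u$ and $F_u$ count the blocks and the alarms at level $u$ by time $T$, and put $\beta_u=\mathbb EB_u$. The level starts at zero and moves by $\pm1$. Comparing upward and downward crossings gives
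$$B_u\le F_u+F_{u+1}+1.\tag{7}$$
Likewise, the level-$u$ blocks that do not pass, including an unfinished last block, are no more numerous than the passes at level $u-1$. Passed blocks have total length at most $T$. Therefore
$$\sum_u2^uB_u\le3T,\qquad F_u\le T/2^{u-1}\quad(u\ge1).\tag{8}$$

The *parent* of a block at level $u\ge1$ is the block that last wrote $b_u$ before it. The parent is a passed block at level $u-1$ or $u$. The *span* of a block extends from its parent's first round to its own last round.

No level-$u$ block lies between a level-$u$ block and its parent. Indeed, such a block would either pass and rewrite $b_u$, or raise an alarm, after which a return to level $u$ would rewrite $b_u$. It follows that:

- a block is the parent of at most one block at each level;
- the spans of level-$u$ blocks that raise alarms are disjoint;
- each round lies in at most two spans of level-$u$ blocks.

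**False alarms.** For $J=0$ the proposition follows from (8), so let $J\ge1$. Let $U$ be the first level with index $J$, and fix $1\le u<U$.

At most $L-1$ alarms at level $u$ have a span that crosses a boundary of the partition. For every other alarm, either the block or its parent is misleading. A misleading block accounts for at most one alarm at level $u$. Proposition 1 thus gives
$$\mathbb EF_u\le L-1+\tfrac1{10}(\beta_{u-1}+\beta_u).\tag{9}$$

**Summing over levels.** Put $w_u=2^u\epsilon_{j(u)}$, so that $w_u\le w_{u+1}\le2w_u$. The levels of index $l$ have $2^u<H_{l+1}$, and hence
$$\sum_{u<U}w_u\le\sum_{l<J}2\epsilon_lH_{l+1}=4\sum_{l=1}^JR_l\le8R_J.$$
Let $X=\sum_{u<U}w_u\beta_u$. Using $F_0=0$ and (7), and then (8) and (9), we obtain
$$X\le\sum_{u<U}w_u+2\sum_{u=1}^{U-1}w_u\,\mathbb EF_u+w_{U-1}\mathbb EF_U\le16LR_J+\tfrac6{10}X+2\epsilon_JT.$$
Thus $X\le40LR_J+5\epsilon_JT$. By (8), the levels $u\ge U$ contribute at most $3\epsilon_JT$ more. ∎

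### 5.4 Proof of Theorem 1

#### 5.4.1 The regret of one block

We begin with a lemma that serves both schedules. For each $k\le J$, let $\mathcal P_k$ be a partition of $[T]$ into $k$-stable intervals. Let $z_t$ be fixed numbers with $v_t\le z_t\le v_S$ whenever $t\in S\in\mathcal P_k$.

Consider a block with benchmark $b$, and put $i=\min\{j,J\}$ and $g_t=z_t-b$. A round has *class* $k\in\{1,\dots,i\}$ if
$$16\epsilon_k\le g_t<32\epsilon_k.$$
Since $g_t\le1$, a round without a class has $g_t<16\epsilon_i$. At the start of the block, we designate some of the rounds that have a class as *late*. Let $Y_k$ count the wake-ups of challenger $k$ that

- occur at a non-late round $t\le\tau$ of class $k$, and
- leave it awake for the rest of $S\cap W$, where $t\in S\in\mathcal P_k$.

Each interval of $\mathcal P_k$ contains at most one such wake-up.

**Lemma 2.** *Conditionally on the history before the block,*
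$$\mathbb E\sum_{t=t_0}^\tau(v_t-r_t)\lesssim\epsilon_iH+\mathbb E\sum_{\substack{t_0\le t\le\tau\\ t\text{ late}}}g_t+H\sum_{k=1}^i\frac{\epsilon_k}{N_k}\,\mathbb EY_k.\tag{10}$$

*Proof.* We have $v_t-r_t\le g_t+(b-r_t)$. By (A2), the terms $b-r_t$ sum to at most $4a\epsilon H+1\lesssim\epsilon_iH$. Rounds without a class contribute at most $16\epsilon_iH$ to $\sum g_t$.

A class-$k$ round played by a challenger $l\le k$ has $g_t\le32\epsilon_l$. By (A1) and (4), all such rounds contribute at most $32\sum_l16N_ln_l\epsilon_l\le512\epsilon H$.

Every other non-late round of class $k$ is offered to challenger $k$ while it is asleep. Let $O_k$ count all offers to the sleeping challenger $k$ at non-late rounds $t\le\tau$ of class $k$. Each offer produces a wake-up with conditional probability $N_k/H$. By Lemma 1(b), that wake-up is counted in $Y_k$ with conditional probability at least $1/2$. Hence $\mathbb EO_k\le2H\,\mathbb EY_k/N_k$. Each of these rounds has $g_t\le32\epsilon_k$, which gives the last term of (10). ∎

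#### 5.4.2 Completing the proof

Let every $\mathcal P_k$ be the given partition, and put $z_t=v_S$ for $t\in S$. For a given block, all rounds of an interval then have the same class, if they have one. Call a class-$k$ round late if it is among the last $\ell_k=\lceil R_i/\epsilon_k\rceil$ rounds of its interval.

The late rounds of one interval contribute at most $32\epsilon_k\ell_k\le64R_i$. If the actual block crosses $c$ boundaries of the partition, its late rounds therefore contribute at most
$$64(1+c)R_i\le64\epsilon_iH+64cR_J.$$

To bound $\sum_kY_k$, assign weight $\epsilon_l$ to each round played by a challenger $l\le i$. By (A1), the total weight in the actual block is at most
$$\sum_{l=1}^i16\cdot2^{j-l}n_l\epsilon_l\le16\cdot2^j\Gamma_i=16\cdot2^{j-i}R_i.$$
Consider a wake-up counted in $Y_k$ whose interval does not contain $\tau$. The last $\ell_k$ rounds of that interval follow the wake-up and belong to the actual block. Since challenger $k$ stays awake, they are all played by challengers $l\le k$. Their weight is at least $\epsilon_k\ell_k\ge R_i$.

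Each interval contains at most one counted wake-up, so
$$\sum_kY_k\le1+16\cdot2^{j-i}.$$
For the switching schedule, $\epsilon_k/N_k=\epsilon_j$. The last term of (10) is thus at most $17\epsilon_iH$.

The conditional regret of the block is therefore $\lesssim\epsilon_iH+R_J\,\mathbb Ec$. The actual blocks are disjoint, so the numbers $c$ sum to at most $L-1$. Since $\epsilon_i=\max\{\epsilon,\epsilon_J\}$, Proposition 2 gives $\mathrm{Reg}(T)\lesssim\epsilon_JT+LR_J$. Finally, $R_J=\Gamma_J/\epsilon_J$. ∎

### 5.5 Proof of Theorem 2

The bound for $J=0$ is trivial. Fix $J\ge1$ and put $\Lambda=\epsilon_JT+R_J+VH_J$. Since $H_J=13n_J$, it suffices to prove that $\mathrm{Reg}(T)\lesssim\Lambda$.

Form $\mathcal P_k$ greedily from maximal intervals with $\Delta(S)\le\epsilon_k$. These are $k$-stable, and there are at most $V/\epsilon_k$ of them besides the final one. Proposition 2, applied to $\mathcal P_J$, gives
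$$\mathbb E\sum_{\text{blocks}}\epsilon_iH\lesssim\Lambda.\tag{11}$$
We apply Lemma 2 with $z_t=v_t$. A class-$k$ round is now late if it is among the last $\ell_k=\lceil2^{(k-i)/2}H_i\rceil$ rounds of a non-final interval of $\mathcal P_k$.

**Late rounds.** In every block, $\ell_k\le2\cdot2^{(k-J)/2}H_J$. Over the whole horizon, late rounds therefore contribute at most
$$\sum_{k=1}^J\frac V{\epsilon_k}\cdot2\cdot2^{(k-J)/2}H_J\cdot32\epsilon_k\lesssim VH_J.$$

**Wake-ups.** For $l\le k$, the drift schedule has $N_l\le2N_kR_k/R_l$. Equivalently, $N_ln_l\le2^{1+l-k}N_kn_k$. So challengers $1,\dots,k$ together play at most $64N_kn_k$ rounds of the actual block.

As before, each wake-up counted in $Y_k$ uses $\ell_k$ of these rounds, unless its interval contains $\tau$. Let $G=\max_{t_0\le t\le\tau}(v_t-b)^+$. If $G<\epsilon_k$, the actual block has no round of class $k$. Hence
$$Y_k\le64N_kn_k/\ell_k+\mathbf 1\{\epsilon_k\le G\}.$$
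Since $n_k\le4^{k-i}H_i$, the first term contributes $\lesssim\epsilon_iH\sum_{k\le i}2^{(k-i)/2}\lesssim\epsilon_iH$ to (10). This is covered by (11).

For the second term, we use $N_k\ge(w_u/R_k)^{3/4}$ and $R_k\le\epsilon_iR_i/\epsilon_k$, where $w_u=\epsilon H$. Its contribution is
$$D:=H\sum_{k=1}^i\frac{\epsilon_k}{N_k}\mathbf 1\{\epsilon_k\le G\}\lesssim H\,G^{1/4}\Big(\frac{\epsilon_iR_i}{w_u}\Big)^{3/4}.\tag{12}$$
At level zero there are no challengers, and $D=0$.

**Errors of the benchmarks.** For $u\ge1$, let $G_u$ be the expected sum of $G$ over all level-$u$ blocks. We claim that
$$G_u\lesssim V+\epsilon_{j(u)}(\beta_{u-1}+\beta_u).\tag{13}$$
If the parent of a block has window $W'$ and average reward $\bar r'$, then $b\ge\bar r'$. Therefore
$$G\le\Delta(\text{span})+(v_{W'}-\bar r')^+.$$
Each round lies in at most two level-$u$ spans, so the first terms sum to at most $2V$.

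For the second terms, consider any block, with window $W$. By (2), each of its runs satisfies $\mathbb E\sum(v_W-\mu_t)\le n_k(\epsilon_k+2\Delta(W))$. The martingale $\sum_{t\le\tau}(\mu_t-r_t)$ has expected absolute value at most $\sqrt H\le\epsilon H$. Together with (5), this gives
$$\mathbb E\big[\mathbf 1\{\text{the block passes}\}\,(v_W-\bar r)^+\big]\lesssim\epsilon+\Delta(W).$$
Successive blocks at level $u$ start more than $2^{u-1}$ rounds apart, because a pass at level $u$ or $u-1$ occurs in between. Each round thus lies in at most two windows of a given level. Summing the last display over levels $u-1$ and $u$ proves (13).

**Summing over levels.** For $1\le u<U$ we have $i=j$ and $R_i\le w_u$, so (12) gives $D\lesssim H(G+\epsilon)$. By (11) and (13), these levels contribute
$$\lesssim V\sum_{u<U}2^u+\sum_{u=1}^{U-1}w_u(\beta_{u-1}+\beta_u)\lesssim\Lambda.$$

For $u\ge U$ we have $i=J$. Put $x=H/H_J\ge1$. From $H\ge4^{j-J}H_J$ we get $w_u\ge R_J\sqrt x$. By (8) and (13), we have $H\beta_u\epsilon_J\le3\Lambda$ and $HG_u\lesssim x\Lambda$. Hölder's inequality and (12) now bound the expected sum of $D$ at level $u$ by a constant times
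$$(HG_u)^{1/4}\,(H\beta_u\epsilon_J)^{3/4}\,(R_J/w_u)^{3/4}\lesssim\Lambda\,x^{1/4-3/8}=\Lambda\,x^{-1/8}.$$
Since $x$ doubles from one level to the next, the total is $\lesssim\Lambda$. ∎

### 5.6 Proof of Theorem 3

There is a safe arm with mean $1/2$. For each $k\ge0$ there is a group of $m_k=\lfloor n_k\epsilon_k^2\rfloor$ further arms. The numbers $m_k$ are nondecreasing, and $m_k\ge n_k\epsilon_k^2/2$. Put $\delta_k=\epsilon_k/4$.

In the model $M^\circ$, every arm of group $k$ has mean $1/2-\delta_k$. For each arm $x$ of each group $k$, the model $M^x$ differs from $M^\circ$ only in that $x$ has mean $1/2+\delta_k$. These models form the class.

#### 5.6.1 Proof of part (a)

The algorithm for accuracy $\epsilon_j$ visits the arms of groups $0,\dots,j$, in order of increasing $k$. It stays with an arm of group $k$ until the sum of $1/2-r_t$ on that arm reaches $h_k=(j-k+1)2^k$. After the last arm, it plays the safe arm.

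The sum moves in steps of $\pm1/2$. By optional stopping, an arm of mean $1/2-\delta_k$ is pulled at most $h_k/\delta_k$ times in expectation. The expected shortfall of all such arms relative to $1/2$ is therefore at most
$$\sum_{k\le j}m_kh_k\le4m_j2^j\le4n_j\epsilon_j.$$
This bounds the regret under $M^\circ$.

Under $M^x$, with $x$ in group $k$, each round not spent on $x$ costs a further $\delta_k$. If $k>j$, this adds at most $n\delta_j$ over $n$ rounds. If $k\le j$, the arms visited before $x$ lie in groups $l\le k$, where $\delta_l\ge\delta_k$. Their rounds add at most another $4n_j\epsilon_j$. The probability of ever leaving $x$ is
$$\Big(\frac{1-2\delta_k}{1+2\delta_k}\Big)^{2h_k}\le e^{-8\delta_kh_k}\le2^{k-j},$$
so the later rounds add at most $n\delta_j$.

In all cases the regret is at most $8n_j\epsilon_j+n\epsilon_j/4$. This is at most $n\epsilon_j$ for $n=11n_j$.

#### 5.6.2 Proof of part (b)

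Let $x$ be the arm of group $0$. Comparing $M^\circ$ with $M^x$ in the first round shows that $\mathcal R_2\ge1/8$. For $k\le J$, put $\ell_k=\lceil8\mathcal R_2/\delta_k\rceil$. Then $\ell_k\le16\mathcal R_2/\delta_k\le T$. So $[T]$ contains at least $T/(2\ell_k)\ge T\delta_k/(32\mathcal R_2)$ disjoint intervals of length $\ell_k$.

Fix such an interval $I$ and an arm $x$ of group $k$. Let $Q$ count the pulls of $x$ in $I$. Let $\mathbb P$ be the law of play under the constant model $M^\circ$. Let $\mathbb P'$ be the law when $M^\circ$ changes to $M^x$ at the start of $I$.

Since $\delta_k\ell_k/2\ge4\mathcal R_2$, the regret bounds under the two laws imply
$$\mathbb P(Q\ge\ell_k/2)\le\tfrac14,\qquad\mathbb P'(Q<\ell_k/2)\le\tfrac14.$$
Apply Pinsker's inequality and the chain rule for relative entropy to the history up to the end of $I$. This gives
$$\tfrac12\le\mathbb E[Q]\cdot2\delta_k\log\frac{1+2\delta_k}{1-2\delta_k}\le16\delta_k^2\,\mathbb E[Q].$$
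The pair $(x,I)$ thus contributes at least $1/(32\delta_k)$ to the regret under $M^\circ$. Different pairs count different pulls, so
$$\mathcal R_1\ge\sum_{k=0}^Jm_k\cdot\frac{T\delta_k}{32\mathcal R_2}\cdot\frac1{32\delta_k}\ge\frac{T\Gamma_J}{2048\,\mathcal R_2}.$$

#### 5.6.3 Proof of part (c)

We first show that $\mathcal R_2\ge\Phi(1,T)/160$ for every learner and horizon. If $64\mathcal R_2>T$, this follows from $\Phi(1,T)\le2T$. Otherwise, take the largest $J$ with $\epsilon_J\ge64\mathcal R_2/T$. Then $\epsilon_JT\le128\mathcal R_2$. Part (b) and $\mathcal R_1\le\mathcal R_2$ give $\Gamma_J/\epsilon_J\le32\mathcal R_2$, which proves the claim.

Now take $p=\lfloor L/2\rfloor$ consecutive periods of length $T'=\lfloor T/p\rfloor$. Once the models of the earlier periods are fixed, the learner acts in the next period as a randomized learner with horizon $T'$. We can therefore choose two pieces for that period that cause regret at least $\Phi(1,T')/320$. Extend the last piece to time $T$.

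The resulting sequence has $L$ pieces. Since $p\ge L/3$ and $pT'\ge T/2$, its regret is at least $p\,\Phi(1,T')/320\ge\Phi(L,T)/960$. ∎

### 5.7 Proofs of equation (1) and Corollary 1

One direction of (1) follows from $2\sqrt{LT\Gamma_J}\le\epsilon_JT+L\Gamma_J/\epsilon_J$. For the other, fix $J$ and put $\eta=\sqrt{L\Gamma_J/T}$.

- If $\eta\le\epsilon_J$, then $\Phi(L,T)\le2\epsilon_JT$.
- If $\epsilon_J<\eta\le1$, choose $l\le J$ with $\eta\le\epsilon_l<2\eta$. This index gives $\Phi(L,T)\le3\eta T$.
- If $\eta>1$, then $\Phi(L,T)\le T+L\le2\eta T$.

We turn to the corollary. The two monotonicity conditions make $\rho$ continuous. For $k\ge1$, let $x_k$ be the smallest solution of $\rho(x)=\epsilon_kx$. Since $\rho(x)/\sqrt x$ is nondecreasing and at least one, we have $x_k\ge4^k$ and $x_{k+1}\ge4x_k$. Thus $n_k=\lceil x_k\rceil$ is a valid profile.

If $\rho(m)\ge m$, both claims follow from $\mathrm{Reg}(T)\le T$. Otherwise, take the largest $J$ with $\epsilon_J\ge\rho(m)/m$. Then $\epsilon_JT\le2L\rho(m)$. For $1\le k\le J$ we have $x_k\le4^{k-J}m$, and
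$$n_k\epsilon_k^2\le2\rho(x_k)^2/x_k\le2\rho(m)^2/m.$$
Also $n_0\epsilon_0^2=1\le\rho(m)^2/m$. Since $J\le\log_2(m/\rho(m))$, Theorem 1 and (1) give part (a).

Under the hypothesis of (b), the last inequality in the display improves by the factor $4^{(k-J)(2\alpha-1)}$. Then $\Gamma_J$ is at most $\rho(m)^2/m$ times a constant depending on $\alpha$, which gives part (b). ∎

## 6 Discussion

A learner in a fixed environment can settle each accuracy scale once. A learner that expects abrupt changes has to keep watching all of them, and the sum $\Gamma_J$ measures the cost of doing so. Our results show that a general reduction needs to pay nothing more. Ignorance of the number of changes, false alarms and heavy-tailed regret of the base learner each cost only a constant factor.

The results have several limits. Theorem 3 concerns the hardest class with a given profile, so a particular class with $\sqrt n$ regret may avoid the logarithm, as happens with full feedback [3]. Our guarantees hold in expectation, for model sequences fixed before play, and the profile must be known. The constants are too large for direct practical use.

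Two extensions seem worth studying. Our benchmark is a single number, so the procedure reacts to changes in the optimal value even when the best decision stays the same. Exact black-box rates in terms of significant changes, as in [9, 19], would need direct comparisons between challengers and the default learner. In addition, pausing a run is harmless only when rounds do not share a state, so average-reward Markov decision processes would need a different way to interleave runs.
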